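# Maximal Extinction Barriers in Many-Strategy Evolutionary Games with Lipschitz Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long selection can keep $s$ strategies together in a well-mixed population of $N$ individuals. Payoffs are arbitrary 1-Lipschitz functions of the frequencies with values in $[0,1]$, the selection intensity $w$ is bounded away from one, and any of four standard update rules may be used. The extinction barrier is the exponential growth rate, as $N\to\infty$ at fixed $s$, of the mean time until a strategy is lost. We prove that the largest barrier over all such games is $ws^{-4/3}$, up to powers of $\ln s$. Among games with a globally attracting coexistence fixed point it is of order $ws^{-3/2}$. Both exceed the classical order $ws^{-2}$, which is the maximum for symmetric payoff matrices. Every matrix game has barrier $O(ws^{-10/7})$. For large $s$, the longest coexistence therefore requires both nonlinear payoffs and the absence of a globally attracting equilibrium. The exact exponent for matrix games remains open.

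## I. Introduction & Models

Frequency-dependent selection can maintain several strategies indefinitely in an infinite population. Among $N$ individuals, a large fluctuation eventually removes one of them, typically after a time that grows like $e^{N\Sigma}$. The barrier $\Sigma$ measures how well selection resists demographic noise. Assaf and Mobilia [1] computed it, together with the pre-exponential factor, for $2\times2$ anti-coordination games at finite selection intensity (see also [2]). They noted that the exact birth-death formulas are unavailable for $s>2$ strategies, and proposed the WKB method for such games.

Exponential persistence has since been proved for wide classes of multi-type processes with a fixed number of types [3,4]. Optimal extinction paths have been computed in few-species models [5,6], and mean-field approximations describe extinctions in large random communities [7]. For many types the reference case is heterozygote advantage, whose diffusion theory gives a barrier of order $w/s^2$ [8]. Oscillations [9] and higher-order interactions [10] have been proposed as further mechanisms of coexistence.

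It appears not to have been known how much any mechanism can improve on $w/s^2$. The elementary bound, obtained by removing the rarest strategy against the full force of selection, is $O(w/s)$. Our purpose is to find the true limit.

Let $\Delta$ be the simplex of frequency vectors $x=(x_1,\dots,x_s)$. We write $|\cdot|_1$ and $|\cdot|$ for the $\ell^1$ and Euclidean norms. A *game* is a population game [11] with payoffs $\pi_i:\Delta\to[0,1]$ satisfying
$$|\pi_i(x)-\pi_i(y)|\le|x-y|_1 .$$
Thus one individual can change a payoff by at most $2/N$. A *matrix game* has $\pi=Ax$ with $A_{ij}\in[0,1]$. It is a *partnership game* if $A=A^{\mathsf T}$.

The fitnesses are $f_i=1-w+w\pi_i$, with mean $\bar f=\sum_ix_if_i$. Time is measured in generations, and a $j$-individual is replaced by an $i$-individual at rate $Nx_ix_jg_{ij}(x)$. The update rules are those of [1]:

| Process | $g_{ij}$ |
|---|---|
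| Frequency-dependent Moran | $f_i/\bar f$ |
| Linear Moran | $(1+f_i-\bar f)/2$ |
| Local update | $(1+f_i-f_j)/2$ |
| Fermi | $1/(1+e^{f_j-f_i})$ |

We fix $w_0<1$ and assume $0<w\le w_0$. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $w_0$. For all four rules, $c\le g_{ij}\le C$, and $g_{ij}-g_{ji}$ equals $w(\pi_i-\pi_j)$ times a factor in $[c,C]$. The rate equation is
$$\dot x_i=x_ir_i(x),\qquad r_i=\sum_jx_j(g_{ij}-g_{ji}),\tag{1}$$
where
$$|r_i|\le Cw,\qquad |r_i(x)-r_i(y)|\le Cw|x-y|_1.\tag{2}$$
We call a game an *equilibrium game* if an interior fixed point attracts every interior solution of (1). These games extend the anti-coordination class to $s$ strategies.

Let $\tau_N$ be the mean time until the first strategy is lost, maximized over initial states. Define
$$\Sigma^+=\limsup_{N\to\infty}\frac{\ln\tau_N}{N},\qquad \Sigma^-=\liminf_{N\to\infty}\frac{\ln\tau_N}{N}.$$

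**Theorem.** *The following hold for each of the four rules, each $s\ge2$ and each $0<w\le w_0$.*

*(a) Every game has $\Sigma^+\le Cws^{-4/3}$. Some game has $\Sigma^-\ge cws^{-4/3}(\ln s)^{-16}$.*

*(b) Every equilibrium game has $\Sigma^+\le Cws^{-3/2}$. Some equilibrium game has $\Sigma^-\ge cws^{-3/2}$.*

*(c) Every matrix game has $\Sigma^+\le Cws^{-10/7}$.*

*(d) Every partnership game has $\Sigma^+\le Cws^{-2}$. The game $A_{ij}=1-\delta_{ij}$ has $\Sigma^-\ge cws^{-2}$.*

Part (d) recovers the classical scale and is included for comparison. The games constructed for (a) and (b) have nonlinear payoffs. They may depend on $w$ and on the rule, but not on $N$.

**Corollary.** *Let $0<a\le w$. In any fixed game, with probability tending to one, at most $C(w/a)^{3/4}$ strategies are present at time $e^{aN}$. For a suitable game and initial states, at least $c(w/a)^{3/4}[\ln(2w/a)]^{-12}$ are present, with probability tending to one.*

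The first assertion follows by applying (a) to every face of $\Delta$ and using Markov's inequality. The second follows from the probability bound at the end of Section IV.

The exponents have a simple origin. Noise can remove a strategy slowly while also preventing the rest of the population from reacting. Suppressing the reaction has a cost quadratic in the frequency of that strategy. A rare strategy is therefore safer if it occasionally becomes much more abundant, and the best boom factor turns out to be $s^{1/3}$.

Section II proves the upper bounds. Section III proves the lower bounds in (b) and (d), and Section IV the lower bound in (a). Conclusions are given in Section V, and three technical lemmas are proved in the Appendix.

## II. Routes to extinction: upper bounds

### A. General treatment & results

Define the *cost* of a piecewise $C^1$ path $y$ in the interior of $\Delta$ by
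$$I[y]=\int\sum_jy_j\Big(\frac{\dot y_j}{y_j}-r_j(y)\Big)^2dt.$$

**Lemma 1.** *Suppose that, for every interior $x$ and every $\eta>0$, a path of cost at most $I_0+\eta$ leads from $x$ to $\{\min_i y_i<\eta\}$. Then $\Sigma^+\le CI_0$.*

*Proof.* Near an interior path $y$ the jump rates are positive and Lipschitz, so the standard large-deviation lower bound applies [12, Ch. 5]. It states that, if the initial states converge to $y(0)$, the process stays in a given neighbourhood of $y$ with probability at least $e^{-N\mathcal A-o(N)}$. Here
$$\mathcal A=\int\sum_{i\ne j}y_iy_j\Big(\tilde g_{ij}\ln\frac{\tilde g_{ij}}{g_{ij}}-\tilde g_{ij}+g_{ij}\Big)dt,$$
and $\tilde g_{ij}(t)$ are any rates that produce the velocity $\dot y$.

Put $b_j=\dot y_j/y_j-r_j(y)$, so that $\sum_jy_jb_j=0$. The choice $\tilde g_{ij}=g_{ij}+(b_i-b_j)_+$ produces this velocity. Each bracket above is at most $(\tilde g_{ij}-g_{ij})^2/g_{ij}$, so $\mathcal A\le CI[y]$. By compactness of $\{\min_ix_i\ge\eta\}$, from any state some frequency falls below $\eta$ within a bounded time, with probability at least $e^{-CN(I_0+\eta)}$ for large $N$.

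Now let a strategy have $n\le\eta N$ individuals. The successive changes of its count are dominated by a random walk with up/down ratio $R=1+Cw$. Reversing the bias multiplies the probability of every path from $n$ to $0$ by $R^n$. The reversed walk hits zero within $n^2$ steps with probability at least $c$, so the original one does so with probability at least $cR^{-n}$. Until a strategy is lost, each change takes mean time at most $C$.

Repeating these two-stage attempts gives $\tau_N\le CN^2e^{CN(I_0+\eta)}$ for large $N$. Let $\eta\to0$. ∎

Following (1) costs nothing, and a sufficiently short segment near an interior point has arbitrarily small cost. Also, the integrand of $I$ is a variance. Hence, for a positive vector $Y(t)$ and $y=Y/|Y|_1$,
$$I[y]\le\int\sum_jy_j\Big(\frac{\dot Y_j}{Y_j}-r_j(y)\Big)^2dt.\tag{3}$$

### B. Applications

In this subsection time is measured in units of $1/w$. Thus $r$ stands for $r/w$, and all costs must be multiplied by $w$ at the end. For $T\ge1$ put
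$$\theta(t)=1-(1-t/T)^2.$$
Paths involving $\theta$ are stopped just before time $T$.

From any $x$ we may choose $i$ with $x_i\le1/2$ and take $T=1$, $Y=x-\theta x_ie_i$. This path has cost $O(1)$. We may therefore assume that $s$ is large.

#### 1. Arbitrary games

Let $x(t)$ solve (1). At least half of the strategies belong to
$$\mathcal I=\Big\{i:\int_0^Tx_i\,dt\le 2T/s\Big\}.$$
Since $|d\ln x_i/dt|\le C$, each $i\in\mathcal I$ satisfies
$$\max_{[0,T]}x_i\le CT/s,\qquad\int_0^Tx_i^2\,dt\le CT^2/s^2.\tag{4}$$
Take such an $i$, let $T=s^{1/3}$, and set $Y(t)=x(t)-\theta(t)x_i(t)e_i$. Then
$$\frac{\dot Y_j}{Y_j}=r_j(x)-\frac{2\delta_{ij}}{T-t},\qquad |y-x|_1\le2x_i,\qquad y_i\le2x_i(1-t/T)^2.$$
By (2) and (3),
$$I[y]\le C\int_0^T\Big(\frac{x_i}{T^2}+x_i^2\Big)dt.\tag{5}$$
This is at most $C[1/(sT)+T^2/s^2]=O(s^{-4/3})$, which proves the upper bound in (a).

#### 2. Equilibrium games

First reach the fixed point $x^*$ at arbitrarily small cost. Then apply (5) to the constant solution, choosing $i$ with $x_i^*\le1/s$. The cost is at most $C[1/(sT)+T/s^2]$. Taking $T=\sqrt s$ proves the upper bound in (b).

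#### 3. Matrix games

Here we let the population react, and use small displacements of other strategies to avoid the few directions in which the reaction is strong.

Extend $r$ by $r(Y)=r(Y/|Y|_1)$. For a matrix game and each of the four rules, the first and second partial derivatives of $r_j$ are bounded by $C$ on $\{Y\ge0,\ 1/4\le|Y|_1\le2\}$.

Let $T=s^{3/7}$ and $\epsilon=T^2/s$, with $x(t)$ and $\mathcal I$ as above. Introduce the norms
$$|u|_t^2=\sum_jx_j(t)u_j(t)^2,\qquad\|u\|^2=\int_0^T|u|_t^2\,dt,$$
and the linear response operator
$$(Ku)_j(t)=\int_0^t\sum_l\partial_lr_j(x(t'))\,x_l(t')u_l(t')\,dt'.$$
Its kernel is bounded and the underlying measure has mass $T$, so its Hilbert–Schmidt norm is at most $CT$. The singular value decomposition gives $K=K_0+K_1$, where $K_0$ has rank at most $CT^2$ and $\|K_1\|\le1/2$.

For $\gamma\in\mathbb R^{\mathcal I}$ put $G\gamma=(1-K_1)^{-1}(\theta\gamma)$. Then $\|G\|^2\le8T/s$. Let $\Pi$ be the orthogonal projection onto $(\ker K_0G)^\perp$, which has rank at most $CT^2$. For $i\in\mathcal I$ define
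$$\beta=\Pi e_i,\qquad u=G(\beta-e_i),\qquad v=u+\theta e_i.$$
Since $K_0u=0$, we have $v=\theta\beta+Ku$.

Summed over $i$, the quantities $|\beta|^2$ give the rank of $\Pi$, and the quantities $\|Ku\|^2$ give $\|KG(1-\Pi)\|_{\rm HS}^2\le CT^3/s$. We can therefore fix $i\in\mathcal I$ with
$$|\beta|^2\le C\epsilon,\qquad\|v\|^2\le C\epsilon T/s.$$

Put $m(t)=x_i(t)+|v|_t$, so that $\sum_lx_l|u_l|\le m$. Then
$$\dot v_j=\dot\theta\beta_j+D_j,\qquad D_j=\sum_l\partial_lr_j(x)\,x_lu_l=O(m).$$
Cauchy–Schwarz gives $\int_0^Tm\,dt\le C\epsilon$. Hence $|v_j|\le|\beta_j|+C\epsilon\le1/2$ for all $j$. Moreover $|v_i|\le C\epsilon$, because $\beta_i=|\beta|^2$.

Integrating $\frac d{dt}|v|_t^2\le C|v|_t^2+|\dot v|_t^2$ from $v(0)=0$ gives $\sup_t|v|_t^2\le C\epsilon T/s$. Together with (4), this implies
$$\int_0^Tm^4\,dt\le C\epsilon^2T^2/s^2.$$

Now take $Y_j=x_j(1+v_j)(1-\theta\delta_{ij})$. Then $Y_j-x_j=x_ju_j-\theta x_iv_i\delta_{ij}$, and Taylor's formula gives $r_j(Y)=r_j(x)+D_j+O(\epsilon x_i+m^2)$. Consequently
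$$\frac{\dot Y_j}{Y_j}-r_j(Y)=-\frac{2\delta_{ij}}{T-t}+O\Big(\frac{|\beta_j|}{T}+|v_j|m+\epsilon x_i+m^2\Big).$$
Inserting this in (3),
$$I[y]\le C\Big(\frac1{sT}+\frac{\epsilon^2T^2}{s^2}\Big)=O(s^{-10/7}).$$
This proves (c).

#### 4. Partnership games

Along (1), the potential $U=x\cdot Ax/2$ satisfies
$$\dot U\ge c\sum_{i,j}x_ix_j(\pi_i-\pi_j)^2\ge c\sum_ix_ir_i^2.\tag{6}$$
A trajectory therefore either comes arbitrarily close to the boundary or accumulates at an interior critical point $x^*$ of $U$. In the latter case write $U(x)=U(x^*)+Q(x-x^*)$, with $Q$ a quadratic form on the tangent space.

If $Q$ takes a positive value, move slightly so that $U>U(x^*)$. All interior critical points have the same value of $U$, so the flow now approaches the boundary. If $Q\le0$ is degenerate, a segment of fixed points leads to the boundary. Traversing it slowly has arbitrarily small cost.

Suppose finally that $Q$ is negative definite. The interior of each face contains at most one zero of $\dot U$, so every trajectory converges. At a boundary limit, concavity would give an absent strategy with $r_i>0$, which is impossible for an interior trajectory. Thus $x^*$ attracts the whole interior.

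Choose $i$ with $x_i^*\le1/s$ and transfer almost all of its frequency to another strategy. This lowers $U$ by at most $s^{-2}$. By (6), running the trajectory from this point backwards costs $4\int\sum_jx_jr_j^2\,dt\le Cs^{-2}$. This proves the upper bound in (d).

## III. Coexistence at a fixed point: lower bounds

### A. General treatment & results

Time is again measured in generations, and $\dot W$ denotes the derivative of $W$ along (1).

**Lemma 2.** *There is a constant $C_1$ with the following property. Let $W_a$ be finitely many smooth functions on the positive orthant. Assume that $\mathcal R=\{x\in\operatorname{int}\Delta:\max_aW_a\le1\}$ is compact and contains a point with $\max_aW_a<1/2$. Suppose that $\lambda>0$ satisfies, on each set $\mathcal R\cap\{W_a\ge1/2\}$,*
$$\lambda\max_i|\partial_iW_a|\le1,\qquad\dot W_a<-C_1\lambda\sum_ix_i(\partial_iW_a)^2.$$
*Then $\Sigma^-\ge\lambda/2$.*

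*Proof.* Apply the generator to $e^{\lambda NW_a}$ and divide by $Ne^{\lambda NW_a}$. Uniformly on $\mathcal R$, the result converges to the WKB Hamiltonian
$$\sum_{i,j}x_ix_jg_{ij}\big(e^{\lambda(\partial_iW_a-\partial_jW_a)}-1\big).$$
Where $W_a\ge1/2$, this is at most $\lambda\dot W_a+C_1\lambda^2\sum_ix_i(\partial_iW_a)^2<0$.

Thus $\sum_ae^{\lambda NW_a}$ has drift at most $e^{\lambda N/2+o(N)}$ in $\mathcal R$. It can be started below $e^{\lambda N/2}$, and it exceeds $e^{\lambda N}$ on exit. By Dynkin's formula, the mean exit time is at least $e^{\lambda N/2-o(N)}$. ∎

The next lemma, proved in the Appendix, lets us prescribe growth rates directly.

**Lemma 3.** *Let $\rho_i$ be 1-Lipschitz functions on a set $\mathcal D\subset\Delta$, with $|\rho_i|\le1$. For each update rule there is a game such that, on $\mathcal D$,*
$$r_i=\frac w{16}\Big(\rho_i-\sum_jx_j\rho_j\Big).$$

### B. Applications

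#### 1. Pure anti-coordination

For $\pi_i=1-x_i$,
$$r_i\ge cw\sum_jx_j(x_j-x_i)_+-Cwx_i\ge cw/s-Cwx_i.$$
Take $W_i=2-sx_i/c_1$, with $c_1$ a small constant. Where $1/2\le W_i\le1$, we have $\dot W_i\le-cw/s$ and $\sum_jx_j(\partial_jW_i)^2\le Cs$. Lemma 2 applies with $\lambda=cw/s^2$, which completes (d).

By Section II.B.4 this is an equilibrium game. It gives the lower bounds in (a) and (b) for bounded $s$, so from now on $s$ is large.

#### 2. Nonlinearly damped oscillators

We couple each rare strategy to a collective mode, and damp that mode strongly when its amplitude is large. Each mode is spread over many strategies, so the damping is compatible with the Lipschitz condition. This use of two incoherent bases is familiar from discrete uncertainty principles [13].

Suppose first that $k=s-1$ is even, and label the strategies $0,\dots,k$. With $n=k/2$, let
$$H_{ab}=n^{-1/2}\Big(\cos\frac{2\pi ab}n+\sin\frac{2\pi ab}n\Big),\qquad J=\begin{pmatrix}0&H\\-H&0\end{pmatrix}.$$
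The Hartley matrix $H$ is symmetric and orthogonal. Hence $J^{\mathsf T}=-J$, $J^2=-1$ and $|J_{ij}|\le2/\sqrt k$.

Put $\kappa=\epsilon\sqrt k$, where $\epsilon$ is now a small absolute constant. Let $\operatorname{sat}$ denote truncation to $[-1,1]$. Define $q_i=\ln(kx_i/x_0)$, $h=\operatorname{sat}(q)$ and
$$F(q)=\sqrt k\,Jh-h+\kappa\mu\,J\big[\operatorname{sat}(Jh)^3\big],\qquad\mu=\min(1,\kappa/|h|^2),$$
where truncations and cubes are taken componentwise.

*Admissibility.* The components of $J[\operatorname{sat}(Jh)^3]$ are bounded by $2|h|^2/\sqrt k$, and their partial derivatives by $12|h|^2/k$. Also $|\partial_j\mu|\le2\kappa|h|^{-4}\mathbf 1_{|h|^2\ge\kappa}$. Therefore $|\partial F_i/\partial q_j|\le C$ and $|F_i|\le Ck$.

The function $F$ varies with $q_j$ only where $x_j\ge x_0/(ek)$. It follows that $\rho_0=0$ and $\rho_i=c\,x_0F_i/k$ satisfy the hypotheses of Lemma 3 on $\operatorname{int}\Delta$. The resulting game has
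$$\dot q=cw\,\frac{x_0}k\,F(q).$$

*Global attraction.* The proper function $\sum_i\int_0^{q_i}\operatorname{sat}$ has gradient $h$, and
$$h\cdot F=-|h|^2-\kappa\mu\,(Jh)\cdot\operatorname{sat}(Jh)^3\le-|h|^2.\tag{7}$$
So $q=0$ attracts every interior trajectory.

*The barrier.* Put $v=Jq$ and $a_i=q_i^2+v_i^2$, and define
$$W_0=\frac{|q|^2}\kappa,\qquad W_i=2(a_i+\epsilon R_i),\qquad R_i=a_i^2+\tfrac34q_i^3v_i+\tfrac54q_iv_i^3\ge0.$$
On $\mathcal R$ all truncations are inactive. Denoting derivatives along $F$ by primes,
$$q_i'=\sqrt k\,v_i-q_i+\kappa(Jv^3)_i,\qquad v_i'=-\sqrt k\,q_i-v_i-\kappa v_i^3,$$
with $|\kappa(Jv^3)_i|\le2\kappa^2/\sqrt k=2\epsilon\kappa$. The identity
$$(v_i\partial_{q_i}-q_i\partial_{v_i})R_i=2v_i^4-\tfrac34a_i^2$$
then gives $W_i'\le-\frac32\kappa a_i^2+C\epsilon\kappa$. For small $\epsilon$, the condition $W_i\ge1/2$ implies $a_i\ge1/8$, and so $W_i'\le-c\kappa$. By (7), $W_0'\le-1$ where $W_0\ge1/2$.

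On $\mathcal R$, the frequency $x_0$ is of order one and the others are of order $1/k$. Hence any function $W(q)$ satisfies $\sum_jx_j(\partial_{x_j}W)^2\le Ck|\nabla_qW|^2$. Since $|\nabla_qW_i|\le C$ and $|\nabla_qW_0|^2\le4/\kappa$, Lemma 2 applies with $\lambda=cw\kappa/k^2$. This is of order $ws^{-3/2}$.

If $s-1$ is odd, take $k=s-2$. Give the remaining strategy $q_*=\ln(x_*/x_0)$, $\rho_*=-cx_0\operatorname{sat}(q_*)$ and $W_*=q_*^2$. The equation for $q$ is unchanged, $q_*$ tends to zero, and $\dot W_*\le-cw$ on $\mathcal R\cap\{W_*\ge1/2\}$. This completes (b).

## IV. Boom-and-bust coexistence: the exponent 4/3

The game has one reservoir strategy and $O(\ln s)$ *control* strategies. All others are called *rare*. Sets of rare strategies are inflated in turn, and the controls detect and correct a deviating member of the inflated set.

We first describe the correction scheme and then realize it as a game. The combinatorial tools come from group testing: selectors [14], together with bitwise identification and repeated halving [15].

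### A. General treatment & results

Set
$$\ell=\lceil\log_2s\rceil,\qquad\Lambda=s^{1/3},\qquad d=s^{2/3},\qquad\eta=\frac1{3(\ell+1)}.$$
For $0\le j\le\ell+1$ put $L_j=1+3j\eta$ and $m_j=s2^{-j}$. Let $M_j$ be the least power of two that is at least $\max(32m_j,\Lambda)$.

**Lemma 4.** *For each $j\le\ell$ there are $40\ell$ partitions of the rare strategies, each into $M_j$ possibly empty classes of size at most $2d$, with the following property. If $|U|\le2m_j$, then for all but at most $m_j/4$ members $i\in U$, some class $S$ has $S\cap U=\{i\}$.*

The proof is in the Appendix.

A *test* is a triple $(S,\sigma,j)$, where $S$ is a class at level $j$ and $\sigma=\pm1$. For each pair $(\sigma,j)$ we run cyclically through its tests, and we interleave these $2(\ell+1)$ lists in turn, one test per *step*. Any
$$P_j=80\ell(\ell+1)M_j$$
consecutive steps contain every test of level $j$. The schedule has period $P_0$. In one period, each rare strategy belongs to
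$$\sum_j80\ell M_0/M_j=O(\ell^2d)\tag{8}$$
tested sets.

Let $u_i(t)$ denote the deviation of rare strategy $i$ at the start of step $t$.

**Lemma 5.** *Suppose that $|u_i(0)|\le\eta$, and that each step $t<t_*$, with test $(S,\sigma,j)$, has the form*
$$u_i(t+1)=u_i(t)-\sigma a_i(t)+\zeta_i(t).\tag{9}$$
*Assume the following for these steps.*

*(i) $0\le a_i\le1$, and $a_i=0$ unless $\sigma u_i>1$.*

*(ii) $a_i=1$ if $i\in S$, $\sigma u_i\ge L_j+2\eta$, and all other $l\in S$ have $\sigma u_l\le L_j+\eta$.*

*(iii) For every $j\le\ell$ and every window of at most $P_j$ steps, all but at most $m_j/4$ strategies are quiet. Here $i$ is quiet if the sum of $\zeta_i$ over each subwindow has modulus at most $\eta$.*

*Then $|u_i(t)|\le2$ for all $i$ and all $t\le t_*$.*

*Proof.* We prove by induction on $t$ that, for both signs and all $j\le\ell+1$,
$$\#\{i:\sigma u_i(t)>L_j\}\le m_j.$$
This suffices, since $L_{\ell+1}=2$ and $m_{\ell+1}<1$. Level $0$ is trivial. For level $j+1$ take $\sigma=1$, by symmetry, and consider the window starting at $t_0=\max(0,t-P_j)$.

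By (i), an upward correction ends at a negative value before the noise is added. Considering the last such correction, if there is one, shows that a quiet strategy satisfies
$$u_i(t_2)\le\max(u_i(t_1),0)+\eta\qquad(t_0\le t_1\le t_2\le t).\tag{10}$$
If $t_0=0$, no quiet strategy exceeds $L_{j+1}$, and we are done.

Otherwise let $U$ consist of the strategies that are not quiet or have $u_i(t_0)>L_j$. By induction, $|U|\le2m_j$. By (10), strategies outside $U$ stay at or below $L_j+\eta$ throughout the window.

A quiet $i$ with $u_i(t)>L_{j+1}$ stays above $L_j+2\eta$ throughout the window, again by (10). In particular it belongs to $U$. If a test $(S,1,j)$ had $S\cap U=\{i\}$, then (ii) would lower $u_i$ from at most $2$ to at most $1$. The argument for (10) would then give $u_i(t)\le1+\eta$, a contradiction.

By Lemma 4, there are at most $m_j/4$ such quiet strategies. Adding those that are not quiet gives at most $m_j/2=m_{j+1}$. ∎

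### B. Application

#### 1. The game

The unit of time in this subsection is a *tick* of $16\ell^3/w$ generations. Let $\Theta=4P_0$ and $D=\lfloor\log_2\Theta\rfloor$.

There are $p=2(D+1)+2\ell=O(\ell)$ control strategies, with coordinates $\ln(100p\,x_a)$. We group these into a *clock* $z\in\mathbb C^{D+1}$ and *registers* $y_{b,\alpha}$, where $1\le b\le\ell$ and $\alpha\in\{0,1\}$. Rare strategies have coordinates $u_i=\ln(300s\,x_i)$ and distinct binary labels $(i_1,\dots,i_\ell)$. The reservoir has frequency $x_0$. The coordinates are logarithmic, so their velocities are per-capita growth rates.

*The clock.* Consider the closed curve
$$\Gamma(\vartheta)=\big(e^{2\pi\mathrm i\,2^n\vartheta/\Theta}\big)_{n=0}^D,\qquad\vartheta\in\mathbb R/\Theta\mathbb Z.$$
It satisfies $\Gamma'=\Omega\Gamma$ for a diagonal imaginary matrix $\Omega$, and $1\le|\Gamma'|\le C$, $|\Gamma''|\le C$.

Phases at circular distance $h$ have images at distance at least $\min(1,h)$. To see this, use the last coordinate if $2^Dh/\Theta\le1/2$. Otherwise use a coordinate with $2^nh/\Theta\in(1/4,1/2]$.

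For $z$ in a tube of small constant radius around $\Gamma$, all nearest phases therefore lie in a short interval on which $|z-\Gamma(\vartheta)|^2$ is uniformly convex. So the nearest phase $\vartheta(z)$ is unique, and it is $C$-Lipschitz on balls of constant radius. We prescribe
$$\dot z=\Omega z+\Gamma(\vartheta(z))-z.\tag{11}$$
With $\vartheta_0=\vartheta(z(0))$, the solution is
$$z(t)=e^{\Omega t}\big[\Gamma(\vartheta_0)+e^{-t}(z(0)-\Gamma(\vartheta_0))\big].$$
Its phase advances at unit speed, and its distance to the curve decays as $e^{-t}$.

*The steps.* Step $t$ occupies the phases $[4t,4t+4]$ and consists of four stages of unit length. Let $(S,\sigma,j)$ be its test. Let $\psi$ be the ramp that vanishes up to $L_j+\eta$, equals one from $L_j+2\eta$ on, and is linear in between. With $[\cdot]_0^1$ denoting truncation to $[0,1]$, put
$$Z_{b,\alpha}=\max_{i\in S,\ i_b=\alpha}\psi\big(\sigma(u_i-\ln\Lambda)\big),\qquad \hat a_i=\min_b\big[4(y_{b,i_b}-y_{b,1-i_b})-1\big]_0^1.$$
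An empty maximum is zero.

Fix a smooth function $\chi\ge0$ of integral one, supported in $[1/4,3/4]$. Below it is evaluated at the fractional part of $\vartheta(z)$. Rare strategies outside $S$ have zero velocity, and the remaining velocities are:

| Stage | $\dot u_i$ for $i\in S$ | $\dot y_{b,\alpha}$ |
|---|---|---|
| 1. Inflate | $\chi\ln\Lambda$ | $0$ |
| 2. Read | $0$ | $\chi\ln(1000d)\,(Z_{b,\alpha}/d-y_{b,\alpha})$ |
| 3. Deflate and amplify | $-\chi\ln\Lambda$ | $\chi\,y_{b,\alpha}\ln d$ |
| 4. Correct | $-\sigma\chi\hat a_i$ | $0$ |

The reservoir's growth rate is chosen so that the mean growth rate is zero.

*Admissibility.* Let $\mathcal D$ be the set where $z$ lies in the tube, $|y_{b,\alpha}|\le2$, all $u_i\ge-4$, and $x_0\ge1/2$. On $\mathcal D$ all velocities are $O(\ell)$. They are $O(\ell)$-Lipschitz in the control coordinates, which are in turn $O(\ell)$-Lipschitz in $x$. There is no discontinuity between stages, since $\chi$ vanishes there.

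The ramp in $Z_{b,\alpha}$ has slope $O(\ell)$, and it varies only where $x_i$ is of order $\Lambda/s=1/d$. Hence $Z_{b,\alpha}/d$ is $O(\ell)$-Lipschitz in $x$. This is the point at which the boom is needed.

All growth rates per tick, including that of the reservoir, are therefore $O(\ell^2)$-Lipschitz. After division by $\ell^3$ they satisfy the hypotheses of Lemma 3 for large $s$. That lemma provides a game with the prescribed rate equation on $\mathcal D$.

#### 2. Fluctuations

Start the population at $z=\Gamma(0)$, $y=0$, $u=0$, up to rounding, and stop it when it leaves $\mathcal D$. Step $t$ begins when the phase, lifted to $\mathbb R$, first reaches $4t$.

From any stopping time onwards, let $\xi_i$ be the increment of $\ln x_i$ minus the integral of its growth rate $r_i$. The following estimate is proved in the Appendix.

**Lemma 6.** *Let $V$ be a set of strategies whose frequencies are at least $x_{\min}$ on $\mathcal D$, and let $0<\varepsilon\le1\le T$. For large $N$, the probability that every $|\xi_i|$, $i\in V$, reaches $\varepsilon$ within $T$ generations is at most*
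$$2^{|V|}\exp\big(-c|V|Nx_{\min}\varepsilon^2/T\big).$$

Put $\delta=1/(d\ell^6)$. Call a step *good* if the following hold, with noise measured from its beginning.

- **(G1)** For five ticks, every control strategy has $|\xi_a|\le\delta$ and every rare strategy has $|\xi_i|\le\eta/100$.
- **(G2)** For each $j\le\ell$, at most $m_j/4$ rare strategies have $|\xi_i|$ reaching $\eta/4$ within $5P_j$ ticks.

We apply Lemma 6 to each way of failing. For a control strategy in (G1), the exponent is at least $cwN\delta^2/\ell^4=cwNs^{-4/3}\ell^{-16}$. For a rare strategy it is at least $cwN/(s\ell^5)$.

For (G2) take $|V|=\lfloor m_j/4\rfloor+1$. Since $M_j\le C\Lambda|V|$, the exponent is at least
$$\frac{cwN|V|}{s\ell^7M_j}\ge\frac{cwN}{s^{4/3}\ell^7}.$$
The number of choices of $j$ and $V$ does not depend on $N$. Each step therefore fails to be good with probability at most
$$C_s\exp\big(-cwNs^{-4/3}\ell^{-16}\big),\tag{12}$$
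where $C_s$ depends only on $s$.

#### 3. Persistence

We claim that, as long as all steps are good, the process stays in $\mathcal D$ and each step begins with
$$\operatorname{dist}(z,\Gamma)\le C_2\delta\ell,\qquad|y_{b,\alpha}|\le1.1,\qquad|u_i|\le2,\tag{13}$$
where $C_2$ is a large constant. Assume (13) at the start of a step. The estimates below hold up to and including a possible exit from $\mathcal D$, and they will show that no exit occurs.

*The clock.* By (G1) and Gronwall's inequality, $z$ stays within $O(\delta\ell)$ of the solution of (11). The step lasts $4+O(\delta\ell)$ ticks, and the contraction in (11) restores the first bound of (13). The stages occur in order, and the time integral of $\chi$ over each is $1+O(\delta\ell)$.

*The registers.* Let $u^0$ be the value of $u$ at the start of the step, and put
$$Z^0_{b,\alpha}=\max_{i\in S,\ i_b=\alpha}\psi(\sigma u_i^0).$$
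During the reading stage, $|u_i-\ln\Lambda-u_i^0|\le\eta/100+O(\delta\ell^2)$ for $i\in S$. Hence $|Z_{b,\alpha}-Z^0_{b,\alpha}|\le0.02$.

The register equation is linear. Reading multiplies the old value by approximately $1/(1000d)$, and noise contributes $O(\delta\ell)$. This stage therefore ends with $|y_{b,\alpha}-Z^0_{b,\alpha}/d|\le0.03/d$.

Amplification multiplies by $d^{1+O(\delta\ell)}$ and adds an error $O(\delta\ell d)=O(\ell^{-5})$. Thus $|y_{b,\alpha}|\le1.1$ during the entire step, and throughout stage 4,
$$|y_{b,\alpha}-Z^0_{b,\alpha}|\le0.1.\tag{14}$$

*The corrections.* Suppose that $\hat a_i>0$ at some moment of stage 4, with $i\in S$. Then (14) gives $Z^0_{b,i_b}>Z^0_{b,1-i_b}$ for every $b$. Any maximizer of $\psi(\sigma u^0_l)$ over $l\in S$ must then have the same label as $i$. Hence $\psi(\sigma u_i^0)>0$, and so $\sigma u_i^0>1$.

Conversely, under the hypothesis of (ii), every difference $y_{b,i_b}-y_{b,1-i_b}$ is at least $0.8$. Then $\hat a_i=1$ throughout the stage.

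Let $a_i$ be the $\chi$-weighted average of $\hat a_i$ for $i\in S$, and zero otherwise. The step has the form (9), and (i) and (ii) hold.

The term $\zeta_i$ is the increment of $\xi_i$, plus a timing error $O(\delta\ell^2)$ when $i\in S$. By (8), the timing errors in a whole period total $O(\delta\ell^4d)=O(\ell^{-2})$, which is below $\eta/2$. Thus (G2) implies (iii), and Lemma 5 restores the last bound of (13).

*No exit.* During the step, all $u_i\ge-3$. Moreover $u_i\le3$ outside $S$, and $u_i\le3+\ln\Lambda$ in $S$. The rare strategies have total frequency at most
$$\frac{e^3(s+2d\Lambda)}{300s}<0.21,$$
and the controls at most $e^2/100<0.08$. So $x_0>0.7$, and the process remains in $\mathcal D$. This proves the claim.

Every strategy is present in $\mathcal D$. By (12) and a union bound over steps, all $s$ strategies survive for $\exp(cwNs^{-4/3}\ell^{-16})$ generations with probability tending to one, after decreasing $c$. This completes the proof of the Theorem. Choosing $s$ as large as possible subject to $cws^{-4/3}\ell^{-16}\ge a$ gives the second assertion of the Corollary, which is trivial for bounded $w/a$. ∎

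## V. Summary and Conclusion

For bounded Lipschitz payoffs and $w\le w_0<1$, the maximal extinction barrier depends on the type of interaction and dynamics, with the same exponents for all four update rules. Partnership games reach the order $ws^{-2}$, and equilibrium games reach $ws^{-3/2}$. The overall maximum is $ws^{-4/3}$ up to logarithms, and it is reached when rare strategies take turns to boom. Since matrix games are limited to $O(ws^{-10/7})$, nonlinear payoffs can exceed the barrier of every pairwise game by a power of $s$.

These statements take $N\to\infty$ first, and the separations between the classes are asymptotic in $s$. The extremal games are designed to establish sharpness, and we do not propose them as models of particular communities. For general matrix games, the maximal barrier is located only between the orders $ws^{-2}$ and $ws^{-10/7}$. Its exponent remains open, as does the correct logarithmic factor in part (a).

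## Appendix

**Proof of Lemma 3.** Put $\hat\rho_i=(\rho_i-\sum_jx_j\rho_j)/16$. These functions are bounded by $1/8$, are $3/16$-Lipschitz, and satisfy $\sum_ix_i\hat\rho_i=0$.

For the frequency-dependent Moran, linear Moran and local update processes, take $\pi_i=1/2+b\hat\rho_i$, with $b=1-w/2$, $2$ and $1$ respectively. Substitution in (1) gives $r_i=w\hat\rho_i$.

For the Fermi process write $\pi_i=1/2+2a_i/w$, so that $r_i=\sum_jx_j\tanh(a_i-a_j)$. With $h(t)=t-\tanh t$, consider the equation
$$a_i=w\hat\rho_i+\sum_jx_jh(a_i-a_j).$$
On the cube $\max_i|a_i|\le w/4$ we have $|h|\le w/16$ and $|h'|\le1/4$. The right side therefore maps the cube into itself and is a $1/2$-contraction in the maximum norm.

The fixed point is Lipschitz in $x$, with constant $2(3w/16+w/16)=w/2$. Since $h$ is odd, $\sum_ix_ia_i=0$, and hence $r_i=w\hat\rho_i$.

In all four cases the payoffs are 1-Lipschitz on $\mathcal D$ and lie in $[0,1]$. Extend them by McShane's formula $\inf_{y\in\mathcal D}[\pi_i(y)+|x-y|_1]$ [16], and truncate to $[0,1]$. ∎

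**Proof of Lemma 4.** Assign classes independently and uniformly. Fix $V\subset U$ with $|U|\le2m_j$ and $|V|>m_j/4$. In one partition, reveal the classes of $U\setminus V$ first, and then those of $V$ one at a time.

If no member of $V$ is isolated from the rest of $U$, at least half of them enter an occupied class. Each does so with conditional probability at most $1/16$. The probability of this event is thus at most $2^{|V|}16^{-|V|/2}=2^{-|V|}$. For all $40\ell$ partitions together it is at most $s^{-10m_j}$.

There are at most $(2s+1)^{2m_j}\le s^{4m_j}$ pairs $(U,V)$. Since $m_j>1/2$, isolation fails with probability at most $s^{-3}$.

Finally, each of the $O(\ell s)$ classes has mean size at most $d$, and exceeds $2d$ with probability at most $e^{-d/3}$. For large $s$, both requirements hold with positive probability. ∎

**Proof of Lemma 6.** Stop each $\xi_i$ when its modulus first reaches $\varepsilon$. Fix signs $\sigma_i$, and put $\lambda=cNx_{\min}\varepsilon/T$, so that $\lambda\ge1$ for large $N$.

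A strategy with $n_i$ individuals takes part in jumps at rate $O(n_i)$. Each such jump changes $\xi_i$ by $\pm1/n_i+O(n_i^{-2})$, so $\xi_i$ has drift $O(1/n_i)$. A jump involves two strategies, and $\lambda/n_i\le c$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ therefore shows that
$$\exp\Big(\lambda\sum_{i\in V}\sigma_i\xi_i(t)-\frac{C|V|\lambda^2t}{Nx_{\min}}\Big)$$
is a supermartingale.

On the event in question, some choice of signs makes the sum at least $|V|\varepsilon$ at time $T$. Markov's inequality, with $c$ small, and a union bound over the signs give the result. ∎
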